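# Selfish Multiple Access with a Full-duplex Relay: An Overload Threshold for Large Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accurate self-interference cancelation can destabilize the queue of a full-duplex relay in a random access network. We show that this possibility is useful when the users are selfish. We consider $n$ saturated users with statistically identical Rayleigh links, and a relay whose mean power at the destination exceeds that of a user. Each user selects its transmit probability to minimize its own delay, and transmissions are free. For all large $n$, we determine every pure Nash equilibrium with finite delays. The answer depends on one explicit overload factor $\Theta$, which increases as cancelation improves. If $\Theta<1$, the only equilibrium is a collapse with exponentially small throughput. If $\Theta\ge1$, there is exactly one further equilibrium. Its aggregate throughput has a positive limit, and its delay is of order $n$ for $\Theta>1$ and $n^{5/4}$ for $\Theta=1$. Starting from silence, selfish unilateral moves can reach the collapse if and only if $\Theta<1$. Finally, for a suitable constant relay transmit probability, the second equilibrium asymptotically attains the largest stable throughput of cooperating users with a common transmit probability.

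## I. Introduction

Random access relies on restraint. A saturated user that pays nothing for a transmission gains by transmitting more often, and when all users do so the channel collapses. The usual remedies charge the users, or observe and punish them. Cooperative relays are deployed for a different purpose, namely to recover packets that the destination has missed. However, a relay also places a shared queue in the path of every user. In this work, we ask whether this queue alone can restrain selfish users, and how the answer depends on the relay's ability to cancel its own signal.

### A. Related Work

Our network is that of Pappas, Kountouris, Ephremides and Traganitis [1], who derived the stability condition, throughput and delay for prescribed transmit probabilities. Two of their findings motivate our question. First, nearly perfect cancelation can make the relay unstable at low SINR thresholds. Second, the relay transmit probability has no effect on throughput while the queue is stable. Avgouleas et al. [2] remove the instability by switching the relay's receiver and transmitter on and off. The users in both works are obedient.

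Selfish ALOHA is studied in [3], [4]. Suitable prices or transmission costs can restore efficiency, as shown for spatial networks in [5] and for full-duplex pairs in [6]. Park and van der Schaar [7] treat free transmissions by adding a manager that observes the users' probabilities and jams in response. Imperfect monitoring is considered in [8]. For users with a single packet, time-dependent protocols with deadlines are given in [9]. A game between a source and a relay, with forwarding rewards, appears in [10].

In the flow control games of [11], [12], selfish users drive a shared queue close to its capacity. The same effect appears here. The difference is that on a radio channel a sufficiently heavy load *empties* the queue, because the relay no longer decodes anything. The capacity of the queue may therefore never be reached, and the users might be able to pass beyond the loads at which it is exceeded.

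### B. Contribution

For large networks with identical links and a relay stronger than a user, we give the exact condition under which the relay restrains the users. We classify all pure equilibria with finite delays, without assuming that they are symmetric, and we determine when collapse is reachable from silence. We then show that the relay transmit probability can be chosen so that an equilibrium is asymptotically throughput optimal among stable symmetric operating points.

In contrast to [5]–[8], this requires no prices, transmission costs or monitoring. The relay only forwards packets, and it need not know the number of users. To our knowledge, this game has not been analyzed before.

Section II gives the model and Section III the properties of the relay queue. Equilibria, throughput and delay are treated in Sections IV, V and VI. Section VII contains numerical results and Section VIII concludes. The proofs are in the appendices.

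## II. System Model

### A. Network Model

There are $n$ saturated users, one relay with an infinite buffer, and one destination. In each slot, user $i$ transmits independently with probability $q_i$. The relay transmits with probability $q_0\in(0,1]$ if its queue is nonempty. It stores each packet that it decodes and the destination does not. Acknowledgements are immediate and reliable.

A *profile* is a vector $\mathbf q\in[0,1]^n$, and its *load* is $L=\sum_{i=1}^nq_i$. We denote by $K$ the number of transmitting users in a slot. A subscript $-i$ means that user $i$ is left out, and we write
$$\Phi(z)=Ez^K,\qquad \Phi_i(z)=Ez^{K_{-i}}=\prod_{j\ne i}(1-q_j+q_jz).$$

### B. Physical Layer Model

We use the symmetric Rayleigh model of [1] with SINR threshold $\gamma>0$. Let $P_0,P_d,P_{0d}\in(0,1)$ be the interference-free success probabilities of the user–relay, user–destination and relay–destination links. Let $\beta$ be the ratio of the relay's mean power to a user's mean power at the destination. As in [1], we assume $\beta>1$. Set
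$$x=\frac1{1+\gamma},\qquad y=\frac{\beta}{\beta+\gamma},\qquad h=x-x^2,$$
so that $x<y<1$.

Suppose that $k$ users transmit, and let $j=1$ if the relay transmits and $j=0$ otherwise. Each user packet is decoded by the relay with probability $c_jx^{k-1}$ and by the destination with probability $d_jx^{k-1}$, where
$$c_0=P_0,\quad c_1=\frac{P_0}{1+\gamma r_0^\alpha g},\quad d_0=P_d,\quad d_1=\frac{P_d}{1+\beta\gamma}.$$
Here $r_0$ is the user–relay distance, $\alpha$ is the path loss exponent, and $g\in[0,1]$ is the self-interference coefficient. A relay transmission succeeds with probability $P_{0d}y^k$. We put $b_j=c_jd_j$, and we define $c_p=(1-p)c_0+pc_1$ and likewise $d_p$ and $b_p$.

Given the transmitters, decoding is independent across slots and between the two receivers. Its joint law is symmetric in the transmitting users and depends only on $(k,j)$. For every $(k,j)$, the relay decodes nothing with positive probability. These assumptions cover both the independent decoding used in [1] and the correlated decoding of the exact SINR rule. The channel parameters do not depend on $n$, and neither does $q_0$ unless stated otherwise.

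### C. The Access Game

Let $T_i$ be the throughput of user $i$ and $T_{R,i}$ its relayed part. Let $\lambda$, $\mu$ and $\overline Q$ be the arrival rate, service rate and mean length of the relay queue. The cost of user $i$ is the per-packet delay of [1],
$$D_i=\frac{1+T_{R,i}W}{T_i},\qquad W=\frac{\overline Q}{\lambda}+\frac1\mu. \tag{1}$$
We set $D_i=\infty$ if $q_i=0$ or the queue is not stable (positive recurrent). All theorems also hold if $W$ is replaced by the exact mean sojourn time of user $i$'s packets under first-in first-out service; see Remark 2.

**Definition 1.** An *equilibrium* is a profile in which all delays are finite and no user can lower its delay by changing its own probability. A *selfish sequence* is a sequence of profiles that starts at $\mathbf 0$ and in which each step changes the probability of one user and strictly lowers that user's delay.

## III. Performance Analysis for the Relay Queue

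This section restates the formulas of [1] for unequal probabilities and introduces the overload factor.

### A. Arbitrary Profiles

If $k$ users transmit and the relay transmits with probability $p$, the mean number of arrivals is
$$\ell_p(k)=kx^{k-1}(c_p-b_px^{k-1}).$$
The arrival rates at an empty and a nonempty queue are $\lambda_0=E\ell_0(K)$ and $\lambda_1=E\ell_{q_0}(K)$, and $\mu=q_0P_{0d}\Phi(y)$. The queue is stable if and only if the *margin*
$$\varepsilon=\mu-\lambda_1=-E\delta(K),\qquad \delta(k)=\ell_{q_0}(k)-q_0P_{0d}y^k,$$
is positive. The function $\delta$ is bounded, and $\varepsilon$ is affine in each $q_i$.

Let $v_0$ and $v_1$ be the second moments of the one-slot queue increment at an empty and a nonempty queue. Stationarity of the first two moments of the queue length $Q$ gives
$$P(Q>0)=\frac{\lambda_0}{\lambda_0+\varepsilon},\qquad \overline Q=\frac{\varepsilon v_0+\lambda_0v_1}{2\varepsilon(\lambda_0+\varepsilon)}.$$
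Since $\lambda=\mu P(Q>0)$, we have
$$W=\frac1\mu\Big(1+\frac{v_0}{2\lambda_0}+\frac{v_1}{2\varepsilon}\Big). \tag{2}$$

The relay transmits in a fraction $p=q_0\lambda_0/(\lambda_0+\varepsilon)$ of the slots. Hence $T_{R,i}=q_i\rho_i$ and $T_i=q_i\sigma_i$, where
$$\rho_i=c_p\Phi_i(x)-b_p\Phi_i(x^2),\qquad \sigma_i=\rho_i+d_p\Phi_i(x). \tag{3}$$
The delay becomes
$$D_i=\frac{F_i}{q_i}+\frac{H_i}{\varepsilon},\qquad F_i=\frac1{\sigma_i},\qquad H_i=\frac{\rho_i}{\sigma_i\mu}\Big(\frac{v_1}2+\varepsilon+\frac{\varepsilon v_0}{2\lambda_0}\Big). \tag{4}$$

### B. The Overload Factor

When $K$ is Poisson with mean $G$, the ratio $\lambda_1/\mu$ equals
$$\psi(G)=\frac{Ge^{-(y-x)G}\,(c_{q_0}-b_{q_0}e^{-hG})}{q_0P_{0d}},$$
and the drift $E\delta(K)$ equals
$$\Delta(G)=q_0P_{0d}\,e^{-(1-y)G}\,(\psi(G)-1).$$
We define the *overload factor*
$$\Theta=\max_{G>0}\psi(G). \tag{5}$$
It is strictly decreasing in $g$ and in $q_0$.

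We have $(\log\psi)''<0$, and $\psi$ vanishes at $0$ and at infinity. There are therefore three cases.

- If $\Theta<1$, then $\Delta$ is negative everywhere.
- If $\Theta=1$, then $\Delta$ has a single zero $G_*$, with $\Delta'(G_*)=0$ and $\kappa:=-\Delta''(G_*)>0$.
- If $\Theta>1$, then $\Delta$ has two zeros. Its slope is positive at the smaller one, which we call $G_*$, and negative at the larger one.

## IV. Equilibrium Analysis

The next theorem lists all equilibria of a large network.

**Theorem IV.1.** *The following hold for all sufficiently large $n$.*

*(i) The profile $\mathbf 1=(1,\dots,1)$ is an equilibrium. Its aggregate throughput is at most $2n(1+\gamma)^{-(n-1)}$.*

*(ii) If $\Theta<1$, there is no other equilibrium.*

*(iii) If $\Theta\ge1$, there is exactly one other equilibrium. It is symmetric, and its load tends to $G_*$ as $n\to\infty$.*

*Proof:* See Appendix B. ∎

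We call these the *collapsed* and the *restrained* equilibrium.

**Remark 1.** Solving $\psi(G)\ge1$ for $c_1$ shows that $\Theta\ge1$ is equivalent to $c_1\ge c^*$, where
$$c^*=\min_{G>0}\frac{q_0P_{0d}\,e^{(y-x)G}/G-(1-q_0)c_0(1-d_0e^{-hG})}{q_0(1-d_1e^{-hG})}.$$
If $c^*\le0$, this holds for every $g$. If $c^*>0$, which is always so for $q_0=1$, it holds exactly when
$$g\le g^*=\frac{P_0/c^*-1}{\gamma r_0^\alpha}. \tag{6}$$

The collapsed equilibrium exists on both sides of the threshold. The same threshold decides whether the users can get there.

**Theorem IV.2.**

*(i) If $\Theta<1$ and $n$ is sufficiently large, some selfish sequence reaches $\mathbf 1$ in $2n$ steps.*

*(ii) If $\Theta\ge1$, let $k_2$ be the largest integer with $\delta(k_2)\ge0$. For every $n$, every profile of every selfish sequence has load at most $k_2+G_*$.*

*Proof:* See Appendix C. ∎

Thus, for $\Theta\ge1$ and large $n$, the restrained equilibrium is the only equilibrium to which a selfish sequence can converge. We do not claim that every selfish sequence converges.

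## V. Throughput Analysis

We now compare the restrained equilibrium with cooperation. Let $T_n^{\rm opt}$ be the supremum of the aggregate throughput over all common user probabilities and all $q_0\in(0,1]$ for which the queue is stable. Both may depend on $n$. Define
$$\mathcal T(G,p)=pP_{0d}\,e^{-(1-y)G}\Big(1+\frac{d_p}{c_p-b_pe^{-hG}}\Big). \tag{7}$$

**Theorem V.1.**

*(i) If $\Theta\ge1$, the aggregate throughput of the restrained equilibrium tends to $T_*=\mathcal T(G_*,q_0)>0$.*

*(ii) For all channel parameters allowed in Section II, there is a $q_0\in(0,1]$, independent of $n$, for which $\Theta\ge1$ and $T_*=\lim_{n\to\infty}T_n^{\rm opt}$.*

*Proof:* See Appendix D. ∎

For a fixed stable profile, $q_0$ does not affect throughput [1]. It does determine where the stability boundary lies, and the restrained equilibrium lies next to that boundary. Part (ii) shows that the optimal load can always be selected in this way, whatever the value of $g$.

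## VI. Delay Analysis

The margin vanishes at the restrained equilibrium, so we need to know how fast the delay grows. Let $v_*>0$ be the value of $v_1$ when $K$ is Poisson with mean $G_*$.

**Theorem VI.1.** *At the restrained equilibrium, as $n\to\infty$:*

*(i) If $\Theta>1$, then*
$$D_i\sim\frac n{T_*}\left(1+\sqrt{\frac{v_*}{2G_*\Delta'(G_*)}}\right).$$

*(ii) If $\Theta=1$, then*
$$D_i\sim\frac{n^{5/4}}{T_*G_*}\sqrt{\frac{v_*}{2\kappa}}.$$

*Proof:* See Appendix D. ∎

Every stable symmetric profile has $D_i\ge n/T_n^{\rm opt}$. For $\Theta>1$, the restrained equilibrium is therefore within a factor independent of $n$ of the best symmetric delay. At the collapsed equilibrium, the delay is at least $(1+\gamma)^{n-1}/2$.

## VII. Numerical Results

We evaluate the formulas for the parameters of [1], with unit-mean fading. The user–destination, user–relay and relay–destination distances are 130, 60 and 80 m, and $\alpha=4$. The noise power is $10^{-11}$ W, and the user and relay powers are 1 and 10 mW. We take $\gamma=0.2$ and $q_0=0.95$.

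| $g$ | $\Theta$ | $G_*$ | Limit of the best equilibrium throughput |
|---|---|---|---|
| $0$ | 2.26 | 1.26 | 1.00 |
| $10^{-7}$ | 1.81 | 1.68 | 1.02 |
| $10^{-6}$ | 0.69 | none | 0 |
| $1$ | 0.09 | none | 0 |

The threshold (6) is $g^*\approx5.3\times10^{-7}$. The values $g=10^{-10}$ and $g=10^{-8}$, for which [1] reports instability, both admit a restrained equilibrium. It carries about one packet per slot, whereas 50 users that always transmit carry about 0.01. For $g=0$ we have $k_2=16$, so no selfish sequence exceeds a load of 17.3, however many users there are.

## VIII. Conclusions

In a large symmetric network with a relay stronger than a user, delay-minimizing users have a finite-delay pure equilibrium other than collapse exactly when some Poisson load can saturate the relay. The same condition makes collapse unreachable by selfish moves from silence. A constant relay transmit probability then suffices to attain, asymptotically, the best stable symmetric throughput. Unequal links and the convergence of specific update rules remain open.

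## Appendix A: Two Lemmas

Throughout the appendices, $\partial_i=\partial/\partial q_i$. Implied constants are independent of $n$ and of the profile, and $f\asymp f'$ means that $f/f'$ lies between two positive constants.

**Lemma 1 (heavy load).** *There is $L_0\ge1$ such that, whenever $L_{-i}\ge L_0$, the queue is stable for all $q_i\in[0,1]$ and $D_i$ is strictly decreasing in $q_i\in(0,1]$.*

*Proof:* Write $\Lambda=L_{-i}\ge1$, $X=\Phi_i(x)$ and $Y=\Phi_i(y)$. Comparing the two products factor by factor gives
$$X/Y\le e^{-(y-x)\Lambda}.$$
Deleting a factor from $\Phi(x)$ multiplies it by a number in $[1,1/x]$. Hence, uniformly in $q_i\in[0,1]$,
$$E[Kx^{K-1}]\asymp\Lambda X,\qquad E[K^2x^{K-1}]=O(\Lambda^2X).$$
At most $K$ packets arrive in a slot, and $d_0<1$. Therefore
$$\lambda_0\asymp\Lambda X,\quad \lambda_1=O(\Lambda X),\quad v_0=O(\Lambda^2X),\quad v_1\le\mu+O(\Lambda^2X).$$
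For large $\Lambda$ it follows that $\varepsilon\asymp\mu\asymp Y$ and $v_1=O(Y)$. In particular, the queue is stable.

Each of $\lambda_0,\mu,\varepsilon,v_0,v_1$ is affine in $q_i$, so its derivative is at most twice its supremum on $[0,1]$ in absolute value. Thus $p$ and $\partial_ip$ are $O(\Lambda X/Y)$, and by (2), $W$ and $\partial_iW$ are $O(\Lambda/Y)$. By (3), $d_1X\le\sigma_i\le2X$, and $\partial_i\sigma_i$ and $\partial_i\rho_i$ are $O(\Lambda X^2/Y)$. Differentiating $D_i=1/(q_i\sigma_i)+\rho_iW/\sigma_i$ gives
$$X\,\partial_iD_i=-\frac{X}{q_i^2\sigma_i}\big(1+O(\Lambda X/Y)\big)+O(\Lambda X/Y).$$
Since $X/(q_i^2\sigma_i)\ge1/2$, this is negative for large $\Lambda$. ∎

In the next lemma, $p$, $F_i$ and $H_i$ are defined by the formulas of Section III also when $\varepsilon\le0$.

**Lemma 2 (bounded load).** *Fix $0<L_1<L_2$. There is $\eta>0$ such that, on profiles with $L_1\le L\le L_2$ and $\varepsilon\ge-\eta$, the functions $F_i,H_i$ and their first and second partial derivatives are bounded uniformly in $n$ and $i$. If in addition $|\varepsilon|\le\eta$, then $F_i,H_i\ge\eta$.*

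*Proof:* The quantities $\lambda_0,\mu,\varepsilon,v_0,v_1,\Phi_i(x),\Phi_i(x^2)$ are expectations of fixed functions of $K$ or $K_{-i}$ with at most quadratic growth. Their partial derivatives are zero or expectations of finite differences of those functions. All of these are bounded when $L\le L_2$.

Since $1-q+qx\ge x^q$, we have $\Phi_i(x)\ge\Phi(x)\ge x^{L_2}$. Hence $\lambda_0$ and $\mu$ have positive lower bounds, and so do $\rho_i$ and $\sigma_i$ for $p\in[0,1]$. For small $\eta$ we have $\lambda_0+\varepsilon\ge\lambda_0/2$ and $0\le p\le1+O(\eta)$, so positive lower bounds persist. All denominators in (4) are thus bounded away from zero, which proves the first claim.

For each $k$, a nonempty queue decreases with positive probability given $K=k$. Since $P(K\le2L_2)\ge1/2$, the moment $v_1$ has a positive lower bound. The second claim follows from (4) after decreasing $\eta$. ∎

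We also use two standard facts.

1. If $\max_iq_i\to0$ and $L\to G$, then $K$ converges in law and in all moments to a Poisson variable with mean $G$. The same holds, uniformly, with one or two users left out.
2. If $\pi_k=P(K=k)$, then $k!\,\pi_k$ is log-concave with no internal zeros, and hence so is $\pi_k$. This follows from Newton's inequalities, since $\Phi$ has only real zeros.

The determinant and sign-change arguments below are standard tools of total positivity [13].

## Appendix B: Proof of Theorem IV.1

Lemma 1 shows that $\mathbf 1$ is an equilibrium when $n\ge L_0+1$. The throughput bound follows from $\sigma_i\le2x^{n-1}$. This proves (i). Lemma 1 also shows that every other equilibrium has $L<L_0+1$.

***Location of the equilibria:*** Take any sequence of equilibria other than $\mathbf 1$, with $n\to\infty$. We show that $\Theta\ge1$ and
$$\max_iq_i\to0,\qquad L\to G_*,\qquad \varepsilon\to0. \tag{8}$$

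First, if $D_i\to\infty$ for some choice of users $i=i(n)$, then
$$\liminf E\delta(K_{-i})\ge0,\qquad \liminf E\delta(K_{-i}+1)\ge0. \tag{9}$$
Indeed, a deviation of user $i$ to probability $t$ gives the margin
$$-(1-t)E\delta(K_{-i})-tE\delta(K_{-i}+1).$$
If (9) failed, some fixed $t\in(0,1]$ would keep this margin above a positive constant along a subsequence. The new load would lie in $[t,L_0+2]$, so the new delay would be bounded by Lemma 2. This contradicts equilibrium.

A user with the smallest probability has $D_i\ge1/q_i\ge n/(L_0+1)$, and for this user $P(K\ne K_{-i})\to0$. Since $E\delta(K)=-\varepsilon<0$, (9) yields
$$E\delta(K)\to0,\qquad \liminf E\delta(K+1)\ge0. \tag{10}$$
As $\delta(0)<0$, the load stays bounded away from zero. Lemma 2 and $\varepsilon\to0$ now show that all delays tend to infinity uniformly. So (9) holds for every choice of users.

Suppose that $q_j\to u>0$ along a subsequence, for some $j=j(n)$. By tightness, we may assume that $K_{-j}$ converges in law to some $K'$. Put $w(m)=E\delta(K'+m)$. By (9) and (10),
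$$w(0)\ge0,\qquad w(1)\ge0,$$
$$(1-u)w(0)+uw(1)=0,\qquad (1-u)w(1)+uw(2)\ge0.$$
Hence $w(1)=0$ and $w(2)\ge0$. Write $\ell=\ell_{q_0}$ and $f(m)=E\ell(K'+m)$. Then $f(m)=w(m)+Cy^m$ with $C>0$, so
$$f(0)f(2)\ge f(1)^2. \tag{11}$$

On the other hand, let $\pi'$ be the law of $K'$, with $\pi'_{-1}=0$. The Cauchy–Binet formula gives
$$f(0)f(2)-f(1)^2=\sum_{0\le k<m}\big(\pi'_k\pi'_{m-1}-\pi'_{k-1}\pi'_m\big)\big(\ell(k)\ell(m+1)-\ell(k+1)\ell(m)\big).$$
The first factor is nonnegative, because this consequence of log-concavity passes to the limit. The second factor is negative, because $\ell(0)=0$ and the ratio
$$\frac{\ell(k+1)}{\ell(k)}=x\,\frac{k+1}k\cdot\frac{c_{q_0}-b_{q_0}x^k}{c_{q_0}-b_{q_0}x^{k-1}}$$
is strictly decreasing for $k\ge1$. The first factor is positive when $k$ is the least point of the support and $m=k+1$. The sum is therefore negative, contradicting (11).

Thus $\max_iq_i\to0$. For Poisson $K$ we have $\Delta'(G)=E\delta(K+1)-E\delta(K)$. By (10), every limit point $G$ of the load satisfies $\Delta(G)=0$ and $\Delta'(G)\ge0$. This forces $\Theta\ge1$ and $G=G_*$, which proves (8) and part (ii).

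***Symmetry:*** From now on let $\Theta\ge1$. Along any sequence of profiles satisfying (8), we have $p\to q_0$. Using $\Delta(G_*)=0$ in (3), we obtain $G_*\rho_i/\mu\to1$ and $G_*\sigma_i\to T_*$. Hence, uniformly in $i$,
$$F_i\to G_*/T_*,\qquad H_i\to v_*/(2T_*). \tag{12}$$

Let $s_i=-\partial_i\varepsilon$. By (4), the condition $\partial_iD_i=0$ reads
$$\varepsilon^2=q_i^2M_i,\qquad M_i=A_is_i+B_i\varepsilon, \tag{13}$$
where
$$A_i=\frac{H_i}{F_i-q_i\partial_iF_i},\qquad B_i=\frac{\partial_iH_i}{F_i-q_i\partial_iF_i}.$$
By (8), our equilibria are interior for large $n$, so (13) holds and $M_i>0$. Moreover, $A_i\to A_*:=v_*/(2G_*)$ and $s_i\to\Delta'(G_*)$.

Suppose that $q_i>q_j$. Exchanging these two coordinates exchanges $(A_i,B_i)$ and $(A_j,B_j)$. On the segment between the two profiles, the load is constant and $\varepsilon=o(1)$. Lemma 2 therefore gives
$$|A_i-A_j|+|B_i-B_j|=O(q_i-q_j).$$
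Writing $\nabla$ for the forward difference, we also have
$$s_i-s_j=-(q_i-q_j)\,E\nabla^2\delta(K_{-i,-j})=(q_i-q_j)\big(-\Delta''(G_*)+o(1)\big).$$

If $\Theta>1$, then $M_i$ has a positive limit and $M_i-M_j=O(q_i-q_j)$. So, for large $n$,
$$q_i^2M_i-q_j^2M_j\ge(q_i-q_j)\big[(q_i+q_j)M_i-O(q_j^2)\big]>0.$$
If $\Theta=1$, then $s_j\to0$, and
$$M_i-M_j=A_i(s_i-s_j)+s_j(A_i-A_j)+\varepsilon(B_i-B_j)=(q_i-q_j)(A_*\kappa+o(1))>0.$$
Again $q_i^2M_i>q_j^2M_j$. Both cases contradict (13), so the equilibria are symmetric for large $n$.

***The symmetric first-order condition:*** Let all $q_i=G/n$ and drop the user index. Then $\varepsilon=-\Delta_n(G)$ and $s=\Delta_n'(G)$, where $\Delta_n(G)$ is $E\delta(K)$ for binomial $K$. Expanding $(1-(1-z)G/n)^n$ and its $z$-derivative in powers of $1/n$ gives
$$\Delta_n(G)=\Delta(G)-\frac{G^2}{2n}\Delta''(G)+O(n^{-2}). \tag{14}$$
This holds locally uniformly for complex $G$, so it may be differentiated.

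Fix a small $\zeta>0$, put $I=[G_*-\zeta,G_*+\zeta]$, and let $n$ be large. By Lemma 2, on $I$ we have $A\asymp1$, while $B$ and $dM/dG$ are bounded. Here we use $d/dG=n^{-1}\sum_j\partial_j$. The constants do not depend on $\zeta$ once it is small.

If $\Theta>1$, then $s$ is positive on $I$ and varies by less than a factor of two. Hence $\Delta_n$ has one zero $G_n$ in $I$, and $G_n\to G_*$.

If $\Theta=1$, then $\Delta_n$ is strictly concave on $I$, and for bounded $u$,
$$\Delta_n(G_*+u/\sqrt n)=\frac{\kappa(G_*^2-u^2)+o(1)}{2n}.$$
So $\Delta_n$ has two zeros in $I$, the smaller being $G_n=G_*-(1+o(1))G_*/\sqrt n$.

In the two cases, the slope $S_n=\Delta_n'(G_n)$ satisfies
$$S_n\to\Delta'(G_*)\quad(\Theta>1),\qquad S_n\sim\kappa G_*/\sqrt n\quad(\Theta=1). \tag{15}$$

On the stable part of $I$, integrating $s$ from the adjacent zero of $\Delta_n$ gives $\varepsilon\le4\zeta|s|$. For small $\zeta$, therefore, $M$ has the sign of $s$ there, and $|M|\asymp|s|$. Since (13) requires $M>0$, every stable solution in $I$ lies to the left of $G_n$. In that range $s\ge S_n/2$.

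Consider $\chi(G)=\varepsilon^2-(G/n)^2M$ on $[G_*-\zeta,G_n]$. It is positive at the left endpoint and negative at the right one. At any zero, $\varepsilon\asymp\sqrt s/n$, and
$$\chi'(G)=-2\varepsilon s+O(n^{-2})<0,$$
because $\varepsilon s$ is at least a constant times $n^{-7/4}$ by (15). Thus $\chi$ has exactly one zero $\hat G_n$. Together with (8) and symmetry, this proves that there is at most one equilibrium besides $\mathbf 1$.

At $\hat G_n$ we have
$$S_n(G_n-\hat G_n)/2\le\varepsilon=O(\sqrt s/n).$$
Since $s$ is bounded, (15) gives $G_n-\hat G_n=O(1/(nS_n))=O(S_n)$. As $\Delta_n''$ is bounded, $s=O(S_n)$. Substituting this back gives $G_n-\hat G_n=O(1/(n\sqrt{S_n}))=o(S_n)$. Hence $\hat G_n\to G_*$ and $s\sim S_n$. The profile satisfies (8), so $M\sim A_*S_n$, and (13) gives
$$\varepsilon\sim\frac1n\sqrt{\frac{G_*v_*S_n}2}. \tag{16}$$

***Global optimality of the response:*** Fix all other users at $\hat G_n/n$, and let user $i$ choose $t$. The margin is $s(\tau-t)$, where $\tau=\hat G_n/n+\varepsilon/s$, with $\varepsilon$ and $s$ evaluated at $\hat G_n$. By (15) and (16), $\tau\to0$. The delay is infinite outside $(0,\tau)$, and inside it equals
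$$\frac{F_i(t)}t+\frac{H_i(t)}{s(\tau-t)}.$$
For any smooth $f$,
$$\Big(\frac{f(u)}u\Big)''=\frac{2f-2uf'+u^2f''}{u^3}.$$
Apply this with $u=t$ and with $u=\tau-t$. Since $\tau\to0$, Lemma 2 shows that both terms of the delay are strictly convex for large $n$. The stationary point $t=\hat G_n/n$ is therefore the unique best response. This proves (iii). ∎

## Appendix C: Proof of Theorem IV.2

***The case $\Theta<1$:*** Let the users move one at a time from $0$ to $(L_0+1)/n$. The function $\Delta$ is bounded above by a negative constant on $[0,L_0+1]$. By Poisson convergence, all these profiles are stable for large $n$. Each move thus lowers the mover's delay from infinity to a finite value.

Now let the users move one at a time to $1$. For $n>L_0+1$, each mover faces a load of at least $L_0$, so Lemma 1 shows that its delay decreases. This proves (i).

***The case $\Theta\ge1$:*** The sequence $\ell_{q_0}(k)/y^k$ is log-concave, vanishes at $k=0$, and tends to zero. Since $\Delta(G_*)=0$ and $\delta(0)<0$, some $\delta(k)$ is positive. Hence
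$$\{k:\delta(k)\ge0\}=\{k_1,\dots,k_2\},\qquad 1\le k_1\le k_2<\infty.$$
We may assume $n>k_2$, since the claim is trivial otherwise.

For a profile in $(0,1)^n$, put $\varphi(k)=k!\,\pi_k/G_*^k$. This sequence is log-concave and is positive for $0\le k\le n$. Suppose that $\varphi(k_1)=\varphi(k_2+1)=t$. Then $\varphi\ge t$ on $\{k_1,\dots,k_2\}$ and $\varphi\le t$ elsewhere, so $(\varphi(k)-t)\delta(k)\ge0$ for all $k$. It follows that
$$E\delta(K)=\sum_k\varphi(k)\delta(k)\frac{G_*^k}{k!}\ge te^{G_*}\Delta(G_*)=0.$$
Consequently, every stable profile in $(0,1)^n$ satisfies
$$\varphi(k_1)\ne\varphi(k_2+1). \tag{17}$$

Take a finite initial part of a selfish sequence and join consecutive profiles by segments. All its profiles have $\varepsilon>0$. Since $\varepsilon$ is affine in each coordinate, $\varepsilon>0$ on the whole path. By compactness, this remains true after applying the map $\mathbf q\mapsto(1-2\zeta)\mathbf q+\zeta\mathbf 1$, for all small $\zeta>0$.

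The new path lies in $(0,1)^n$ and starts at $\zeta\mathbf 1$, where $\varphi(k_2+1)<\varphi(k_1)$ if $\zeta$ is small. By (17) and continuity, this inequality also holds at the end of the path. Log-concavity then gives $\varphi(k+1)\le\varphi(k)$ for all $k\ge k_2$, that is, $(k+1)\pi_{k+1}\le G_*\pi_k$. Hence the final load satisfies
$$EK=\sum_{k\le k_2}k\pi_k+\sum_{k\ge k_2}(k+1)\pi_{k+1}\le k_2+G_*.$$
Letting $\zeta\to0$ proves (ii). ∎

## Appendix D: Proofs of Theorems V.1 and VI.1

***Equilibrium throughput:*** The aggregate throughput is $\hat G_n/F_i$, which tends to $T_*$ by (12). This proves Theorem V.1(i).

***Optimal throughput:*** Let $T^\circ=\limsup T_n^{\rm opt}$. A small fixed load is stable for large $n$, so $T^\circ>0$. For $n\ge2$, a symmetric profile of load $G$ has aggregate throughput at most
$$2G\Phi_i(x)\le2Ge^{-(1-x)G/2}.$$
We can therefore choose a subsequence of stable symmetric operating points whose throughput tends to $T^\circ$, whose load tends to some $G^\circ\in(0,\infty)$, and whose relay activity $p$ tends to some $p^\circ\in[0,1]$.

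At each of these points, the arrival and departure rates agree, so $E\ell_p(K)=pP_{0d}\Phi(y)$. In the limit,
$$G^\circ e^{-(1-x)G^\circ}\big(c_{p^\circ}-b_{p^\circ}e^{-hG^\circ}\big)=p^\circ P_{0d}\,e^{-(1-y)G^\circ}. \tag{18}$$
The left side is positive, so $p^\circ>0$. Equations (3) and (18) give $T^\circ=\mathcal T(G^\circ,p^\circ)$.

Now set $q_0=p^\circ$. Then (18) says that $\Delta(G^\circ)=0$, so $\Theta\ge1$ and $G_*\le G^\circ$. Both factors in (7) that depend on $G$ are decreasing. Therefore
$$T_*=\mathcal T(G_*,p^\circ)\ge\mathcal T(G^\circ,p^\circ)=\limsup T_n^{\rm opt}.$$
The restrained equilibrium is itself stable and symmetric, so $T_*\le\liminf T_n^{\rm opt}$. This proves Theorem V.1(ii). ∎

***Delay:*** Substituting (12) and (16) into (4) gives
$$D_i\sim\frac n{T_*}\left(1+\sqrt{\frac{v_*}{2G_*S_n}}\right).$$
Both parts of Theorem VI.1 follow from (15). ∎

**Remark 2.** Suppose that the relay serves packets first-in first-out and orders simultaneous arrivals at random. A packet admitted in a slot with $N$ arrivals and $J\in\{0,1\}$ departures has mean position $Q-J+(N+1)/2$. Its mean sojourn time is this position divided by $\mu$. With this exact sojourn time, the term $H_i/\varepsilon$ in (4) becomes
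$$\frac{\tilde\rho_i\,\overline Q+P(Q=0)\,m_0+P(Q>0)\,m_1}{\mu\sigma_i}.$$
Here $\tilde\rho_i$ is $\rho_i$ evaluated at $p=q_0$. The numbers $m_0,m_1$ are the means of $((N+1)/2-J)\,\mathbb 1\{i\text{ is admitted}\}$, given that user $i$ transmits, at an empty and a nonempty queue.

These two means do not depend on $q_i$, and they are $O((1+L_{-i})\Phi_i(x))$. In the setting of Lemma 1, $\overline Q$ and $\partial_i\overline Q$ are bounded, so the new term and its derivative are again $O(\Lambda/Y)$. In the setting of Lemma 2, $m_0$ and $m_1$ are expectations of bounded functions of $K_{-i}$, and the new $H_i$ has the same denominators and the same value at $\varepsilon=0$. Thus both lemmas and (12) remain valid, and the other proofs are unchanged.
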